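\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\diag}{diag}

\title{How Many Columns Do Low-Rank Standardized Residuals Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate standardized residuals whiten prediction errors with a learned covariance. When there are many outputs, this covariance is modeled as $D(x)+V(x)V(x)^\top$, where $D$ is diagonal and $D,V$ are continuous network outputs. Suppose that the true covariance is continuous on $[0,1]^d$ and is diagonal plus rank $r$ at every input. We determine, up to constants and in the worst case over such covariances and output dimensions, how many columns $V$ needs. For Gaussian noise with known mean, and $\eps$ below a constant depending on the coverage level, conditional coverage within $\eps$ at every input and for every scalar projection of the output takes
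\[
\Theta\big(d+r\min\{r,d,1/\eps\}\big)
\]
columns. For uniform consistency and $d\le r$, the number lies between $(d+1)r-d^2$ and $(d+1)r$. In particular, a smooth, well-conditioned covariance on $k$ outputs, with $\sqrt k-1$ features and at most $2\sqrt k-2$ factors at each input, can require $k-1$ columns. The lower bounds hold for all sample sizes and network sizes. They concern the worst input, rather than an average over inputs. Finally, adding a second low-rank term to the precision matrix reduces the requirement to $\Theta(r+d)$ columns for arbitrarily accurate approximation.
\end{abstract}

\section{Introduction}

A conformal prediction set covers the response with the prescribed probability on average over inputs. Its coverage at a given input depends on the score, and cannot be usefully guaranteed without assumptions \citep{vovk,lei}. For a response in $\R^k$, \citet{braun} use the Mahalanobis distance of a learned covariance $\hS(x)$. Their Proposition~2.2 gives asymptotic conditional coverage in a location--scatter model, under conditions that include uniform convergence of $\hS$ to the true covariance $\Sigma$. Their Section~5 reuses $\hS$ to predict linear transformations of the response.

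A full covariance has order $k^2$ entries. For large $k$, their appendix therefore uses the factor model $\hS(x)=D(x)+V(x)V(x)^\top$. We call this a \emph{head}, and we call the number of columns of $V$ its \emph{width}. If $r$ factors describe $\Sigma(x)$ exactly at every $x$, a head of width $r$ looks correctly specified, and one might expect a large enough network to meet the uniform convergence condition.

We show that this expectation can fail by a wide margin. There is a smooth covariance with $100$ outputs, $9$ features, condition number below $3$ and at most $18$ factors at every input, which no sequence of heads of width $98$ approximates uniformly. This covariance has several factor decompositions, and different ones are available in different parts of the input space. A continuous head has to move between them, and at some input it pays for all of them at once. We also prove matching upper bounds, which do not depend on $k$.

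\paragraph{Summary of contributions.} For continuous covariances on $[0,1]^d$ with at most $r$ factors at each input, we:
\begin{itemize}
\item Determine the order of the worst-case width needed for uniform consistency. For Gaussian noise with known mean, we do the same for uniform conditional coverage of scalar projections (Section~\ref{sec:main}).
\item Construct covariances that require width $(d+1)r-d^2$ for uniform consistency when $d\le r$. This is asymptotically sharp when $d=o(r)$ (Section~\ref{sec:diag}).
\item Show that below width $r+\lfloor d/2\rfloor$, Gaussian conditional coverage of the full response can force an arbitrarily large loss in volume at some input (Section~\ref{sec:twist}).
\item Prove the upper bounds by a voting rule for the diagonal, and give a modified head for which width $\Theta(r+d)$ is necessary and sufficient for uniform approximation (Section~\ref{sec:vote}).
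\end{itemize}

\paragraph{Related work.} Input-dependent factor covariances also appear in forecasting \citep{salinas}, segmentation \citep{monteiro} and classification \citep{collier}. \citet{fox} prove a uniform approximation property for factor covariance regression, using at least as many factors as outputs. For a single matrix, uniqueness and recovery of the decomposition are studied by \citet{anderson} and \citet{saunderson}. The universality results of \citet{chen} concern diagonal-plus-low-rank weight matrices, whereas our constraint is on the network's output. We know of no earlier bounds that determine the width needed by a continuous covariance head.

Continuity is known to obstruct some representations of rotations \citep{zhou} and canonicalizations under group actions \citep{dym}. The closest mathematical precedent is the embedding of vector bundles. A bundle of rank $r$ over a $d$-dimensional complex embeds in a trivial bundle of rank $r+d$, and characteristic classes give lower bounds \citep{milnor}. Related comparison results for complex matrix fields of varying rank are due to \citet{toms}. Our additive term $d$ adapts these ideas. They concern the factorization of a given low-rank field, and they do not produce the term $r\min\{r,d,1/\eps\}$. That term comes from the choice of the diagonal and is our main contribution. Its lower bound uses the covering lemma of \citet{kkm}; covering arguments of this kind also give lower bounds for list replicability \citep{dixon}.

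\paragraph{Background on conformal prediction.} Split conformal prediction fits a score on training data and returns the responses whose score is below a quantile computed on calibration data. With mean $f$ and covariance model $\hS$, the scores of \citet{braun} for $Y$ and for a scalar projection $a^\top Y$ are
\[
S(x,y)=\|\hS(x)^{-1/2}(y-f(x))\|,
\qquad
S_a(x,y)=\frac{|a^\top(y-f(x))|}{(a^\top\hS(x)a)^{1/2}}.
\]
Each score receives its own threshold, which does not depend on $x$.

\paragraph{Notation.} Throughout, $r,d\ge1$ are integers and $\X=[0,1]^d$. Norms are Euclidean for vectors and operator norms for matrices. For a symmetric matrix $A$, we write $A[a]=a^\top Aa$, and $A_+$ is the matrix obtained by setting its negative eigenvalues to zero. The semidefinite order is $\preceq$. We let $G(t)=\mathbb P(|Z|\le t)$, with $Z$ standard normal.

\section{Low-rank standardized residuals}\label{sec:main}

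\subsection{Setting}

Let $\F(r,d)$ be the class of continuous maps $\Sigma$ from $\X$ to positive definite $k\times k$ matrices, with $k$ arbitrary, such that each $\Sigma(x)$ is the sum of a nonnegative diagonal matrix and a positive semidefinite matrix of rank at most $r$. A head of width $s$ is a map
\[
\hS(x)=D(x)+V(x)V(x)^\top,\qquad V(x)\in\R^{k\times s},
\]
where $D$ and $V$ are continuous and $D(x)$ is diagonal with positive entries. Our lower bounds thus apply to every network with continuous activations, however it is trained. Our upper bounds carry over to any family of networks that approximates continuous maps uniformly.

Define $s_0(r,d)$ as the least $s$ such that every $\Sigma\in\F(r,d)$ is a uniform limit of heads of width $s$. This quantity does not involve the law of the noise.

To measure coverage, let $Y\mid X=x$ be $\mathcal N(f(x),\Sigma(x))$, with $f$ known, and put
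\[
R_x(a)=\hS(x)[a]\,/\,\Sigma(x)[a].
\]
The interval $\{S_a\le q\}$ has conditional coverage $G(q\sqrt{R_x(a)})$. For a target level $1-\alpha$, set
\[
\Err(\hS,\Sigma)=\sup_{a\ne0}\ \min_{q\in[0,\infty]}\ \max_{x\in\X}
\Big|G\big(q\sqrt{R_x(a)}\big)-(1-\alpha)\Big|.
\]
Each projection is allowed its best threshold, so a lower bound on $\Err$ holds for every calibration sample. If $X$ has full support, the maximum over $x$ is also an essential supremum. Define $s_\alpha(r,d,\eps)$ as the least $s$ such that every $\Sigma\in\F(r,d)$ admits a head of width $s$ with $\Err\le\eps$.

\subsection{Theoretical guarantees}

We state the two main results here and develop their ingredients in the next three sections. All proofs are in Appendix~\ref{app}.

\begin{theorem}[Conditional coverage]\label{thm:coverage}
Fix $\alpha\in(0,1)$ and let $\eps_0=\min\{\alpha,1-\alpha\}/2$. There is $c_\alpha>0$ such that, for all $r,d\ge1$ and $0<\eps\le\eps_0$,
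\[
c_\alpha\big(d+r\min\{r,d,1/\eps\}\big)
\le s_\alpha(r,d,\eps)
\le17\big(d+r\min\{r,d,1/\eps\}\big).
\]
The lower bound is witnessed by smooth covariances. The upper bound holds with the thresholds equal to the marginal $(1-\alpha)$-quantiles of the scores, for any law of $X$.
\end{theorem}

The required width therefore grows like $r/\eps$ as the tolerance shrinks, once this term exceeds $d$, until it saturates at order $d+r\min\{r,d\}$. For uniform consistency we also obtain the leading constant when $d=o(r)$.

\begin{theorem}[Uniform consistency]\label{thm:uniform}
For all $r,d\ge1$,
\[
\tfrac1{10}\big(d+r\min\{r,d\}\big)\le s_0(r,d)\le\min\{(d+1)r,\ d+r+16r^2\}.
\]
If $d\le r$, then also $s_0(r,d)\ge(d+1)r-d^2$.
\end{theorem}

\subsection{From coverage to approximation}

Define the distortion of a head by
\[
\kappa(\hS,\Sigma)=\frac{\max_{x,\,a\ne0}R_x(a)}{\min_{x,\,a\ne0}R_x(a)}.
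\]
After multiplying the head by a constant, $\Sigma\preceq\hS\preceq\kappa\Sigma$ on $\X$. Small distortion gives good coverage. The converse needs an argument, because calibration corrects any error in $R_x(a)$ that depends only on $a$. The next lemma shows that this freedom does not help in the worst case.

\begin{lemma}\label{lem:reduction}
\textup{(i)} We have $\Err(\hS,\Sigma)\le\frac14\log\kappa(\hS,\Sigma)$, and the marginal quantiles achieve this bound.

\textup{(ii)} There is $K>0$, depending only on $\alpha$, with the following property. For each $\Sigma\in\F(r,d)$ and $0<\eps\le\eps_0$ there is $\Sigma'\in\F(r,d)$, smooth if $\Sigma$ is smooth, such that any head with $\Err(\cdot,\Sigma')\le\eps$ yields a head of the same width with $\kappa(\cdot,\Sigma)\le1+K\eps$.
\end{lemma}

\section{Competing diagonals}\label{sec:diag}

Consider $m$ sites with $b$ sensors each. Sensors at one site share a common error, and one input-dependent combination of the site averages has unusually small variance. Since a factor can only add variance, a factor model must explain this by lowering the diagonal. In the example below, it has to lower the diagonal for all the sensors of some site involved in the combination, at a cost of about $b$ factors. One site is enough at each input, but the choice of site must change with the input.

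\paragraph{Construction.} Let $m\ge2$, $b\ge1$, $d\ge m-1$ and $k=mb$. Split the output coordinates into blocks $B_1,\dots,B_m$ of size $b$. Put $e_j=b^{-1/2}\mathbf 1_{B_j}$ and $P=\sum_je_je_j^\top$. Define
\[
p(x)=\Big(x_1,\dots,x_{m-1},\,1-\sum_{j<m}x_j\Big),\qquad
u_j(x)=\frac{p_j(x)}{\|p(x)\|},\qquad
u(x)=\sum_ju_j(x)e_j.
\]
The coordinates of $p$ sum to one, so $u$ is a smooth unit vector field. With $\gamma=1/(4m)$, set
\begin{equation}\label{eq:example}
\Sigma(x)=I+P-(1+\gamma)u(x)u(x)^\top.
\end{equation}
Its eigenvalues belong to $\{1-\gamma,1,2\}$.

\begin{proposition}\label{prop:diag}
The covariance \eqref{eq:example} belongs to $\F(m+b-2,d)$, and at each input its diagonal part can be chosen with entries in $[2/3,1]$. For every $h\in\{1,\dots,b\}$, a head of width $s$ satisfies
\[
\max_x\|\hS(x)-\Sigma(x)\|<\frac{h}{8mb}
\quad\Longrightarrow\quad
s\ge m(b-h+1)-1.
\]
\end{proposition}

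Taking $h=1$ shows that uniform consistency needs $k-1$ columns. The case $m=b=\sqrt k$ gives the examples in the abstract and introduction. Taking $h=\lceil b/2\rceil$ gives a version with a larger tolerance:
\begin{equation}\label{eq:half}
\max_x\|\hS(x)-\Sigma(x)\|<\frac1{16m}
\quad\Longrightarrow\quad s\ge\frac{mb}2.
\end{equation}
The proof uses only the continuity of $D$. The bounds persist if $V$ is allowed to jump.

\begin{remark}[Size of the exceptional set]\label{rem:mass}
Suppose that $s<mb/2$ and that $\hS-\Sigma$ is $L$-Lipschitz for the $\ell_\infty$ distance on $\X$, with $L\ge1$. By \eqref{eq:half}, every slice on which $x_m,\dots,x_d$ are fixed contains a point with error at least $1/(16m)$. The error is therefore at least $1/(32m)$ on a set of Lebesgue measure at least $(32mL)^{-(m-1)}$. Some restriction on the head is needed for such a conclusion: a head of width $r$ can use one decomposition on each cell of a fine grid and switch between them on a set of arbitrarily small measure.
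\end{remark}

\section{Twisted factors}\label{sec:twist}

A second obstruction remains when the true diagonal is constant. Suppose that the dominant error direction makes a half turn as the input travels around a loop. The covariance returns to its initial value, but a continuous loading vector returns with the opposite sign. The classical higher-dimensional version of this example is the tautological line bundle on projective space. We show that a learned diagonal cannot compensate for it cheaply.

\paragraph{Construction.} Let $n=\lfloor d/2\rfloor$ and $k\ge n+2r$. Let $H\subset\R^k$ consist of the values, at $k$ fixed distinct points, of polynomials of degree less than $n+r$. Write $H=H_0\oplus H_1$ orthogonally, with $\dim H_0=n+1$ and $\dim H_1=r-1$.

By Whitney's embedding theorem, the $n$-dimensional manifold of lines in $H_0$ embeds smoothly in the interior of $\X$. Let $\ell(x)$ be the smooth retraction of a tubular neighborhood onto this manifold. Let $\psi:\X\to[0,1]$ be smooth, equal to one on the manifold, and compactly supported in the neighborhood. For $\Lambda\ge1$, set
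\[
\Sigma_\Lambda(x)=I+\Lambda\psi(x)\,\Pi_{\ell(x)\oplus H_1},
\]
where $\Pi$ denotes orthogonal projection. Then $\Sigma_\Lambda$ is smooth and belongs to $\F(r,d)$.

\begin{proposition}\label{prop:twist}
Every head of width $s<r+n$ has $\kappa(\hS,\Sigma_\Lambda)\ge c\Lambda^{1/k}$. Moreover, there is an input $x^*$ with the following property for every $\beta\in(0,1)$. Any ellipsoid $\{y:\|\hS(x^*)^{-1/2}(y-y_0)\|\le q\}$ that has probability at least $\beta$ under $\mathcal N(f(x^*),\Sigma_\Lambda(x^*))$ has volume at least
\[
c'\Lambda^{(k-n-2r+1)/2}
\]
times that of the smallest set of probability $1-\alpha$. Here $c>0$ depends only on $H$, and $c'>0$ only on $H,\alpha,\beta$.
\end{proposition}

\section{Choosing the diagonal by vote}\label{sec:vote}

For an upper bound, we need to combine the decompositions available at nearby inputs. Averaging them gives width $(d+1)r$. To do better, observe that two decompositions of the same matrix have diagonals that differ in at most $2r$ entries. We let the decompositions vote on each entry, keep the entry when the dissent has weight below about $\eta$, and set it to zero otherwise. Only $O(r/\eta)$ entries are lost.

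The remainder $\Sigma-D$ may now have negative eigenvalues, because different decompositions dissent on different entries. We show that these eigenvalues have relative size $O(\eta)$, and that they become negligible as soon as $\eta\le1/(4r)$.

\paragraph{Method.} Fix $\Sigma\in\F(r,d)$, $\eta\in(0,1/2]$ and $\delta>0$. By uniform continuity, there are finitely many points $x^j\in\X$ and a continuous partition of unity $(w_j)$ such that
\begin{equation}\label{eq:partition}
w_j(x)>0\quad\Longrightarrow\quad\|\Sigma(x)-\Sigma(x^j)\|\le\delta.
\end{equation}
Choose decompositions $\Sigma(x^j)=D_j+L_j$ as in the definition of $\F(r,d)$, and write $D_j=\diag(\theta_{j1},\dots,\theta_{jk})$. The dissent against the value $\theta_{li}$ is
\[
\pi_{li}(x)=\sum_jw_j(x)\,\mathbf 1\{|\theta_{ji}-\theta_{li}|>2\delta\}.
\]
Let $\chi:[0,1]\to[0,1]$ be continuous, equal to one on $[0,\eta/2]$ and zero on $[\eta,1]$. Define a continuous nonnegative diagonal matrix by
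\begin{equation}\label{eq:vote}
D_{ii}(x)=\max_l\ \theta_{li}\,\chi(\pi_{li}(x)).
\end{equation}

\begin{lemma}\label{lem:vote}
At every $x\in\X$, the matrix \eqref{eq:vote} has the following properties.
\begin{enumerate}
\item[\textup{(i)}] $\Sigma-D$ is within $5\delta$ of a symmetric matrix of rank at most $r+4r/\eta$.
\item[\textup{(ii)}] $(1-\eta)D\preceq\Sigma+3\delta I$.
\item[\textup{(iii)}] If $\eta\le1/(4r)$, then $D\preceq\Sigma+13k^2\delta I$.
\end{enumerate}
\end{lemma}

Factoring the remainder continuously costs $d$ more columns, which gives the following bounds.

\begin{proposition}\label{prop:upper}
Every $\Sigma\in\F(r,d)$ is a uniform limit of heads of width $(d+1)r$, and also of heads of width $d+r+16r^2$. For every $\eta\in(0,1/2]$, it admits a head of width at most $d+r+4r/\eta$ with distortion less than $e^{2\eta}$.
\end{proposition}

The lemma also suggests a remedy. If the head can subtract variance, a constant $\eta$ is enough. Define a \emph{two-sided head} of width $s$ by
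\[
\hS(x)^{-1}=\big(D(x)+V(x)V(x)^\top\big)^{-1}+W(x)W(x)^\top,
\]
where $D,V$ are as before and $W:\X\to\R^{k\times s}$ is continuous. This matrix is positive definite for all parameter values. For fixed $s$, its score and Gaussian likelihood still cost time linear in $k$, by the Woodbury and determinant identities.

\begin{proposition}\label{prop:twosided}
The least $s$ such that every $\Sigma\in\F(r,d)$ is a uniform limit of two-sided heads of width $s$ satisfies
\[
r+\lfloor d/2\rfloor\le s\le9r+d.
\]
\end{proposition}

For $d=r$, the required width thus drops from order $r^2$ to order $r$.

\section{Conclusions}

A factor model that is correct at every input can be far too narrow as a continuous model. We determined the order of the width needed for uniform consistency and, under Gaussian noise with known mean, for uniform conditional coverage of scalar projections. These results do not contradict Proposition~2.2 of \citet{braun}. They show how wide the low-rank head must be, in the worst case, for its uniform convergence hypothesis to be attainable. Coverage that converges pointwise or on average may be possible with fewer columns, as Remark~\ref{rem:mass} indicates. Our upper bounds concern representation, and we have not studied how easily the two-sided head can be trained. The leading constant of $s_0(r,d)$ outside the regime $d=o(r)$ also remains open.

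\appendix
\section{Proofs}\label{app}

We use two classical topological facts.
\begin{itemize}
\item[(T1)] If relatively open sets $U_1,\dots,U_m$ cover the simplex $\{p\in\R^m:p\ge0,\ \sum_jp_j=1\}$ and $U_j\subseteq\{p_j>0\}$, then they have a common point. This follows from the lemma of \citet{kkm} after shrinking to a closed cover.
\item[(T2)] On real projective space of dimension $n$, let $E$ be the sum of the tautological line bundle and a trivial bundle of rank $r-1$. If a continuous map $E\to\R^s$ is linear and injective on each fiber, then $s\ge r+n$. Indeed, the complementary bundle has rank $s-r$ and total Stiefel--Whitney class $(1+\omega)^{-1}=1+\omega+\dots+\omega^n$, where $\omega$ generates the mod 2 cohomology ring and $\omega^n\ne0$ \citep[\S4]{milnor}.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:reduction}}

(i) Since $tG'(t)\le1/2$ for all $t>0$, the coverages $G(q\sqrt{R_x(a)})$ at two inputs differ by at most $\frac14\log\kappa$. When $q$ is the marginal quantile of $S_a$, their average over $X$ is $1-\alpha$.

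(ii) Put
\[
\rho=\left(\frac{G^{-1}(1-\alpha+\eps)}{G^{-1}(1-\alpha-\eps)}\right)^2>1.
\]
This is a smooth function of $\eps\in[0,\eps_0]$ that equals one at zero. Hence $\rho^5\le1+K\eps$ for some $K=K(\alpha)$. For any covariance and any head with $\Err\le\eps$,
\begin{equation}\label{eq:ratio}
R_x(a)\le\rho R_{x'}(a)\qquad\text{for all }x,x'\in\X\text{ and }a\ne0.
\end{equation}

Let $C=\Sigma(0)$, $T_\sigma=\diag(1,\sigma,\dots,\sigma)$ and $C_\sigma=T_\sigma CT_\sigma$. We claim that some $\sigma\in(0,1)$ has the following property. If positive definite matrices $A,B$ satisfy
\begin{equation}\label{eq:anchor}
\rho^{-1}C_\sigma[a]\frac{A[a]}{C[a]}\le B[a]\le\rho\,C_\sigma[a]\frac{A[a]}{C[a]}
\qquad\text{for all }a\ne0,
\end{equation}
then the maximum of $A[a]/C[a]$ is at most $\rho^3$ times its minimum.

Otherwise, take counterexamples with $\sigma\to0$, scaled so that $\|A\|=1$. The matrices $B$ are then bounded. Along a subsequence we obtain positive semidefinite limits $A\ne0$ and $B$ that satisfy \eqref{eq:anchor} with $C_\sigma[a]$ replaced by $C_{11}a_1^2$. The form $B$ vanishes on $\{a_1=0\}$, so $B[a]=\mu C_{11}a_1^2$ for some $\mu\ge0$. Thus $\mu/\rho\le A[a]/C[a]\le\mu\rho$ whenever $a_1\ne0$, and for all $a\ne0$ by continuity. Since $A\ne0$, we have $\mu>0$. The ratio of the maximum to the minimum therefore converges to a number at most $\rho^2<\rho^3$. This contradiction proves the claim.

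Choose a smooth positive function $\phi$ on $[0,1]$ with $\phi=1$ on $[0,1/2]$ and $\phi(1)=\sigma$. Define
\[
\Sigma'(x)=T_{\phi(x_1)}\,\Sigma(\sin\pi x_1,x_2,\dots,x_d)\,T_{\phi(x_1)}.
\]
Diagonal scaling preserves factor decompositions, so $\Sigma'\in\F(r,d)$. It equals $C$ at the origin and $C_\sigma$ at $(1,0,\dots,0)$. If $\Err(\hS,\Sigma')\le\eps$, then by \eqref{eq:ratio} the values of $\hS$ at these two points satisfy \eqref{eq:anchor}. Consequently, for all $x,x',a,a'$,
\[
R_x(a)\le\rho R_0(a)\le\rho^4R_0(a')\le\rho^5R_{x'}(a').
\]
Restrict $\hS$ to $\{x_1\le1/2\}$ and reparametrize by the homeomorphism $x_1\mapsto\sin\pi x_1$. The resulting head has distortion at most $\rho^5$ for $\Sigma$. \qed

\subsection{Proof of Proposition~\ref{prop:diag}}

\emph{Pointwise rank.} Fix $x$ and choose $j$ with $u_j^2\ge1/m$. Define $t$ by
\[
\frac t{1+t}=\frac{\gamma}{(1+\gamma)u_j^2}\le\frac14,
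\]
so that $0<t\le1/3$. Let $J$ be the coordinate projection onto $B_j$, and put $A=P+tJ$. This matrix has rank $m+b-1$, and its range contains $u$. Its pseudoinverse satisfies
\[
u^\top A^\dagger u=1-u_j^2+\frac{u_j^2}{1+t}=\frac1{1+\gamma}.
\]
Hence $A-(1+\gamma)uu^\top$ is positive semidefinite of rank $m+b-2$. Adding the diagonal matrix $I-tJ$ gives $\Sigma(x)$.

\emph{A cover of the simplex.} Let $\delta=\max_x\|\hS(x)-\Sigma(x)\|<h/(8mb)$, and write $\Delta=I-D$. At every input,
\begin{equation}\label{eq:close}
\big\|\Delta+P-(1+\gamma)uu^\top-VV^\top\big\|\le\delta.
\end{equation}
Restrict to the inputs with $p(x)\ge0$ and $x_i=0$ for $i\ge m$. The map $p$ identifies this set with the simplex. Let $g_j(x)$ be the $h$-th smallest diagonal entry of $\Delta(x)$ in $B_j$. It is continuous, so
\[
U_j=\{x:p_j(x)>0,\ g_j(x)>\delta\}
\]
is relatively open.

Suppose that some $x$ lies in no $U_j$. For each $j$ with $p_j(x)>0$, choose $S_j\subseteq B_j$ of size $h$ on which $\Delta_{ii}(x)\le\delta$, and set
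\[
z=\frac{\sqrt b}{h}\sum_{j:\,p_j>0}u_j\mathbf 1_{S_j}.
\]
Then $Pz=u$, $u^\top z=1$ and $\|z\|^2=b/h$. By \eqref{eq:close},
\[
0\le\|V^\top z\|^2\le\Delta[z]+1-(1+\gamma)+\delta\|z\|^2
\le\frac{2\delta b}{h}-\frac1{4m}<0.
\]
This is impossible, so the sets $U_j$ cover the simplex.

\emph{An input of large rank.} By (T1), some $x$ belongs to every $U_j$. At this input, each block has at least $b-h+1$ coordinates with $\Delta_{ii}>\delta$. The vectors supported on these coordinates and orthogonal to $u$ form a space of dimension at least $m(b-h+1)-1$. For any nonzero $z$ in this space, \eqref{eq:close} gives
\[
\|V^\top z\|^2\ge\Delta[z]+P[z]-\delta\|z\|^2>0.
\]
Thus $V^\top$ is injective on the space, which proves the bound on $s$. \qed

\subsection{Proof of Proposition~\ref{prop:twist}}

A nonzero vector of $H$ has at most $n+r-1$ zero coordinates. By compactness, there is $c_0>0$ such that every unit vector $v\in H$ has at least $k-n-r+1$ coordinates with $v_i^2\ge c_0$.

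On the embedded projective space, consider the bundle with fibers $E_x=\ell(x)\oplus H_1$ and the map $v\mapsto V(x)^\top D(x)^{-1}v$. Since $s<r+n$, (T2) gives an input $x^*$ and a unit vector $v\in E_{x^*}$ with $V^\top D^{-1}v=0$. From now on, all matrices are evaluated at $x^*$.

Suppose that $t\hS\succeq\Sigma_\Lambda$ for some $t>0$. Evaluating both forms at $D^{-1}v$ gives
\[
t\,v^\top D^{-1}v\ge\Lambda(v^\top D^{-1}v)^2.
\]
Hence $v^\top D^{-1}v\le t/\Lambda$, and so $tD_{ii}\ge\Lambda v_i^2$ for all $i$. In particular,
\begin{equation}\label{eq:large}
tD_{ii}\ge c_0\Lambda\quad\text{for at least }k-n-r+1\text{ indices }i.
\end{equation}
We have $2t\hS\succeq I+tD$ and $\det\Sigma_\Lambda\le(2\Lambda)^r$. Therefore
\begin{equation}\label{eq:det}
\frac{\det(t\hS)}{\det\Sigma_\Lambda}\ge2^{-k-r}c_0^{\,k-n-r+1}\Lambda^{k-n-2r+1}.
\end{equation}
For the distortion bound, choose $t$ with $\Sigma_\Lambda\preceq t\hS\preceq\kappa\Sigma_\Lambda$. The left side of \eqref{eq:det} is then at most $\kappa^k$, and the exponent of $\Lambda$ is at least one.

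For the volume bound, note that for every $a\ne0$ the ellipsoid lies in the slab $|a^\top(y-y_0)|\le q\,\hS[a]^{1/2}$. Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. Probability at least $\beta$ therefore implies $q^2\hS\succeq G^{-1}(\beta)^2\Sigma_\Lambda$. Apply \eqref{eq:det} with $t=q^2/G^{-1}(\beta)^2$. The ellipsoid has volume proportional to $\det(q^2\hS)^{1/2}$, and the smallest set of probability $1-\alpha$ has volume proportional to $(\det\Sigma_\Lambda)^{1/2}$, with constants depending only on $k$ and $\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:vote}}

Fix $x$, and call $j$ \emph{active} if $w_j(x)>0$. For active $j$ and $l$, the diagonal matrix $D_j-D_l$ is within $2\delta$ of $L_l-L_j$, which has rank at most $2r$. So at most $2r$ of its entries exceed $2\delta$ in absolute value. Fix an active index $o$. Averaging over $j$ gives
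\begin{equation}\label{eq:budget}
\sum_{i=1}^k\pi_{oi}\le2r.
\end{equation}

(i) By \eqref{eq:budget}, at most $4r/\eta$ indices $i$ have $\pi_{oi}>\eta/2$. Consider any other index $i$. Taking $l=o$ in \eqref{eq:vote} gives $D_{ii}\ge\theta_{oi}$. If $\chi(\pi_{li})>0$, then $\pi_{li}+\pi_{oi}<3\eta/2<1$. Some $\theta_{ji}$ is then within $2\delta$ of both $\theta_{li}$ and $\theta_{oi}$. Hence $D_{ii}\le\theta_{oi}+4\delta$. The claim follows from
\[
\Sigma(x)-D=\big(\Sigma(x)-\Sigma(x^o)\big)+L_o+(D_o-D).
\]

(ii) Let $J=\{i:D_{ii}>0\}$. For $i\in J$, let $v_i=\theta_{li}$, where $l$ attains the maximum in \eqref{eq:vote}. For $i\notin J$, let $v_i=0$. Put $\widetilde D=\diag(v_1,\dots,v_k)$. Then $D\preceq\widetilde D$, and
\begin{equation}\label{eq:dissent}
\sum_jw_j\,\mathbf 1\{|\theta_{ji}-v_i|>2\delta\}<\eta\qquad(i\in J).
\end{equation}
As all $\theta_{ji}$ are nonnegative, $\sum_jw_j\theta_{ji}\ge(1-\eta)v_i-2\delta$ for every $i$. Also $\sum_jw_jD_j\preceq\Sigma(x)+\delta I$ by \eqref{eq:partition}. These two inequalities give (ii).

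(iii) The idea is that nonnegativity can be tested on vectors that use only $4r$ coordinates of $J$, and that a single decomposition agrees with the vote on all of these coordinates.

Let $T=\{i\in J:|v_i-\theta_{oi}|>4\delta\}$. For $i\in T$, \eqref{eq:dissent} implies $\pi_{oi}>1-\eta\ge3/4$. Thus $|T|\le3r$ by \eqref{eq:budget}. Let $\Delta$ be diagonal, with $\Delta_{ii}=\theta_{oi}-v_i$ on $T\cup J^c$ and zero elsewhere. The symmetric matrix $M=L_o+\Delta$ satisfies
\begin{equation}\label{eq:M}
\|\Sigma(x)-\widetilde D-M\|\le5\delta.
\end{equation}
Its columns indexed by $J$ span a space of dimension at most $r+|T|\le4r$. Among these columns, choose a basis of that space with maximal volume, indexed by $S\subseteq J$. By Cramer's rule, every column indexed by $J$ is a combination of the basis columns with coefficients in $[-1,1]$. If the space is zero, take $S=\varnothing$.

Let $z$ be a unit vector. Substituting these combinations in $Mz$ gives a vector $y$, supported on $S\cup J^c$, with $My=Mz$ and $|y_i|\le\|z\|_1\le\sqrt k$ for all $i$. Thus $\|y\|^2\le k^2$, and $M[y]=M[z]$ because $M$ is symmetric.

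Since $|S|\le4r$ and $\eta\le1/(4r)$, a union bound in \eqref{eq:dissent} gives an active $j$ with $v_i\le\theta_{ji}+2\delta$ for all $i\in S$. The same inequality holds on $J^c$, where $v_i=0$. Hence
\[
(\Sigma(x)-\widetilde D)[y]\ge L_j[y]-3\delta\|y\|^2\ge-3\delta\|y\|^2.
\]
Using \eqref{eq:M} twice,
\[
(\Sigma(x)-\widetilde D)[z]\ge M[y]-5\delta\ge-8\delta\|y\|^2-5\delta\ge-13k^2\delta.
\]
Since $D\preceq\widetilde D$, this proves (iii). \qed

\subsection{Proofs of Propositions~\ref{prop:upper} and~\ref{prop:twosided}}

We first need a version of the bundle embedding theorem that allows the rank to vary; compare \citet{toms}. We prove it by combining a generic projection with the Nystr\"om approximation \citep[see][]{tropp}.

\begin{lemma}\label{lem:factor}
Let $A$ be a continuous field of positive semidefinite $k\times k$ matrices on $\X$, each of rank at most an integer $t\ge1$. Then $A$ is a uniform limit of fields $VV^\top$ with $V:\X\to\R^{k\times(t+d)}$ continuous.
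\end{lemma}

\begin{proof}
If $t\ge k$, pad $A^{1/2}$ with zero columns. So let $t<k$. We may assume that $A$ is Lipschitz. Indeed, if a symmetric Lipschitz field $A'$ is uniformly within $\delta$ of $A$, then $(A'-\delta I)_+$ is Lipschitz, has rank at most $t$ by Weyl's inequality, and is within $2\delta$ of $A$.

Let $\mathcal Z$ be the set of vectors $A(x)z$, where $x\in\X$ and $z$ is a unit vector with at most $t$ nonzero entries. Every vector in the range of any $A(x)$ is a multiple of an element of $\mathcal Z$. The set $\mathcal Z$ is a finite union of Lipschitz images of $\X\times\mathbb S^{t-1}$, so it has a $\zeta$-net with $O(\zeta^{-(d+t-1)})$ points.

Let $\Omega\in\R^{k\times(t+d)}$ have independent standard normal entries, and fix an integer $N\ge1$. Suppose that $\|\Omega\|\le N$ and that $\Omega^\top y=0$ for some $y\in\mathcal Z$ with $\|y\|\ge1/N$. For $\zeta<1/(2N)$, some net point $y'$ then has $\|y'\|\ge1/(2N)$ and $\|\Omega^\top y'\|\le N\zeta$. For each such net point, the last inequality has probability $O(\zeta^{t+d})$. A union bound and $\zeta\to0$ show that the event has probability zero. Taking the union over $N$, we can fix $\Omega$ such that $\Omega^\top$ is injective on the range of every $A(x)$.

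For $\tau>0$, define the continuous field
\[
V_\tau=A\Omega(\Omega^\top A\Omega+\tau I)^{-1/2}.
\]
The matrix $B=A^{1/2}\Omega$ has the same rank as $A$, and hence the same range. Therefore
\[
V_\tau V_\tau^\top=A^{1/2}BB^\top(BB^\top+\tau I)^{-1}A^{1/2}
\]
increases to $A$ at each input as $\tau\downarrow0$. Dini's theorem, applied to the trace of $A-V_\tau V_\tau^\top\succeq0$, shows that the convergence is uniform.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
In each construction below, we can make the diagonal strictly positive by adding an arbitrarily small multiple of $I$.

\emph{Width $(d+1)r$.} Take the barycentric subdivision of a fine triangulation of $\X$. Let $x^j$ be its vertices and $w_j$ the piecewise linear hat functions, so that \eqref{eq:partition} holds. Color each vertex by the dimension of the face of which it is the barycenter. There are $d+1$ colors, and at each input at most one vertex of each color has positive weight. Write $L_j=V_jV_j^\top$ with $r$ columns. For each color, form the sum of $\sqrt{w_j}\,V_j$ over the vertices of that color, and concatenate these $d+1$ matrices into $V$. With $D=\sum_jw_jD_j$, we get $D+VV^\top=\sum_jw_j\Sigma(x^j)$, which is within $\delta$ of $\Sigma$.

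\emph{Width $d+r+16r^2$.} Apply Lemma~\ref{lem:vote} with $\eta=1/(4r)$, and put $A=(\Sigma-D-5\delta I)_+$. By (i) and Weyl's inequality, $A$ has rank at most $r+16r^2$. By (iii), it is within $13k^2\delta$ of $\Sigma-D$. Apply Lemma~\ref{lem:factor} and let $\delta\to0$.

\emph{Width $d+r+4r/\eta$.} Let $\lambda>0$ be the minimum eigenvalue of $\Sigma$ over $\X$. With $D$ from Lemma~\ref{lem:vote}, put
\[
N=I-\Sigma^{-1/2}D\Sigma^{-1/2},\qquad
A=\Sigma^{1/2}\big(N-(5\delta/\lambda)I\big)_+\Sigma^{1/2}.
\]
By (i), $A$ has rank at most $r+4r/\eta$. The eigenvalues of $\Sigma^{-1/2}(D+A)\Sigma^{-1/2}$ are $1-\min\{\nu,5\delta/\lambda\}$, where $\nu$ ranges over the eigenvalues of $N$. By (ii), they lie in
\[
\left[1-\frac{5\delta}{\lambda},\ \frac{1+3\delta/\lambda}{1-\eta}\right].
\]
Since $(1-\eta)^{-1}<e^{2\eta}$, taking $\delta$ small and applying Lemma~\ref{lem:factor} gives the required head.
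\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:twosided}]
For the upper bound, apply Lemma~\ref{lem:vote} with $\eta=1/2$. The two fields $(\pm(\Sigma-D)-5\delta I)_+$ have rank at most $9r$, and their difference is within $5\delta$ of $\Sigma-D$. By Lemma~\ref{lem:factor}, they are within $\delta$ of $VV^\top$ and $UU^\top$ respectively, where $V$ and $U$ are continuous with $9r+d$ columns. Put $B=D+\delta I+VV^\top$. Then $B-UU^\top$ is within $8\delta$ of $\Sigma$, so it is positive definite for small $\delta$. Equivalently, $I-U^\top B^{-1}U$ is positive definite. The Woodbury identity gives
\[
(B-UU^\top)^{-1}=B^{-1}+WW^\top,\qquad
W=B^{-1}U(I-U^\top B^{-1}U)^{-1/2},
\]
and $W$ is continuous.

For the lower bound, take $\Sigma_\Lambda$ from Section~\ref{sec:twist} with $k=2n+3r$, and let $s<r+n$. By the same identity, a two-sided head has the form $\hS=B-UU^\top$, where $B=D+VV^\top$ is an ordinary head and $U$ has $s$ columns. Choose $t$ with $\Sigma_\Lambda\preceq t\hS\preceq\kappa\Sigma_\Lambda$, where $\kappa$ is the distortion. Then $tB\succeq\Sigma_\Lambda$, so \eqref{eq:large} holds at some input $x^*$ of the embedded manifold, for at least $n+2r+1>s+r$ coordinates. There is a unit vector $a$ supported on these coordinates and orthogonal to both $E_{x^*}$ and the columns of $U$. It satisfies $t\hS[a]\ge c_0\Lambda$ and $\Sigma_\Lambda[a]=1$. Thus $\kappa\ge c_0\Lambda$, which rules out uniform approximation when $\Lambda>1/c_0$.
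\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Apply Proposition~\ref{prop:upper} with $\eta=2\eps\le1/2$, and note that uniform convergence implies $\kappa\to1$. Lemma~\ref{lem:reduction}(i) gives
\[
s_\alpha(r,d,\eps)\le\min\{(d+1)r,\ d+r+16r^2,\ d+r+2r/\eps\},
\]
with marginal quantiles as thresholds. This implies the upper bound.

For the lower bound, suppose that width $s$ achieves $\Err\le\eps$ for every smooth member of $\F(r,d)$. By Lemma~\ref{lem:reduction}(ii), it achieves distortion at most $1+K\eps$ for every smooth member. Proposition~\ref{prop:twist} with $\Lambda$ large then gives
\begin{equation}\label{eq:additive}
s\ge r+\lfloor d/2\rfloor\ge\max\{r,d/2\}.
\end{equation}
Next, put
\[
m=\min\Big\{d+1,\ \lfloor r/2\rfloor+2,\ \Big\lfloor\frac1{33K\eps}\Big\rfloor\Big\}.
\]
If $m\ge2$, use \eqref{eq:example} with $b=r-m+2\ge r/2$. Since $\|\Sigma(x)\|\le2$, a rescaled head of width $s$ is within $2K\eps<1/(16m)$ of $\Sigma$. By \eqref{eq:half}, $s\ge mr/4$. Together with \eqref{eq:additive}, this gives $s\ge r\max\{m,1\}/4$ in all cases. Finally,
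\[
\max\{m,1\}\ge\min\Big\{d,\ \frac r2,\ \frac1{66K\eps}\Big\}.
\]
Averaging the resulting bound with $s\ge d/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The upper bound is Proposition~\ref{prop:upper}. Proposition~\ref{prop:twist} gives $s_0\ge d/2$. Taking $m=\min\{d+1,\lfloor r/2\rfloor+2\}$ and $b=r-m+2$ in \eqref{eq:half} gives $s_0\ge mr/4\ge r\min\{r,d\}/8$. Hence $d+r\min\{r,d\}\le10s_0$.

If $d\le r$, apply Proposition~\ref{prop:diag} with $m=d+1$, $b=r-d+1$ and $h=1$. It yields
\[
s_0(r,d)\ge(d+1)(r-d+1)-1=(d+1)r-d^2.\qedhere
\]
\end{proof}

\end{document}
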